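\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{A Data-Rate Theorem for Distributed Time-Varying Strongly Convex Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a fixed connected network can track the optimal trajectory of a Time-Varying Resource Allocation (TVRA) problem when each link carries $R$ bits per unit time. The costs are strongly convex, the global constraints are affine equalities and convex inequalities, and the Local Feasibility Constraints (LFCs) are convex. Decisions lie in a known box, the data have bounded derivatives up to order $r\ge2$ in state and time, and Slater's condition holds with a uniform margin. Local computation is unrestricted. The worst-case error of the best deterministic protocol obeys three laws. It has order $R^{-(r-1)}$ if the number of LFCs is bounded and the nearly active constraints are uniformly linearly independent, however often the active set switches. Without independence, it has order $R^{-r/3}$ for any fixed bound $M\ge3$ on the number of LFCs per agent. Without a bound on that number, it has order $R^{-r/(r+1)}$, so no finite order of smoothness yields first-order accuracy. The upper and lower bounds differ only by constant factors. The lower bounds require at least two agents, at least one global equality, two more local variables than equalities, and class constants that are not too restrictive. The upper bounds are attained after a fixed time by two feedforward algorithms that always satisfy the LFCs.
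\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed Time-Varying Resource Allocation (TVRA), agents with private costs and private Local Feasibility Constraints (LFCs) must follow the solution of a coupled problem whose data keep changing. Frequency response in power systems is a typical application \cite{xu,survey}. Continuous-time designs aim at zero tracking error, and they let neighbors exchange real numbers at every instant. A digital link carries finitely many bits per second. This raises two questions. What accuracy can feedforward achieve at a given bit rate? How much of it is lost because of the LFCs?

\subsection{Related works}
Prediction-correction methods use the time variation of the data to improve the order of the tracking error in the sampling period \cite{pc,dualpc}. In continuous time, inequality constraints have mostly been treated by barrier functions \cite{fazlyab,sun}. Xu, Gong, Ding, and Parisio \cite{xu} instead combine projection with a feedforward law that switches with the active set, assuming Slater's condition. Their distributed estimator must settle again after each switch, and their convergence theorem applies between switches. They report that the effect of switching is negligible in simulations, and they leave nonlinear global inequalities for future work. None of these works limits the number of transmitted bits.

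Bit counts have been studied for static convex optimization \cite{tl} and static resource allocation \cite{magnusson}, and single-bit allocation algorithms continue to appear \cite{lowbit}. Data-rate theorems in control give the rate needed to stabilize a plant \cite{nair}. Sensitivity analysis shows that the optimizer is Lipschitz in a parameter when the active gradients are independent \cite{subotic}, and that it need not be so under Slater's condition alone \cite{robinson,mestres}. We know of no earlier matching bounds that relate bit rate to tracking error for the constrained time-varying problems considered here.

Several of our tools are borrowed. Sending residues to recover a sum goes back to \cite{km}; see \cite{moniqua} for modular quantization in optimization. We also use zooming quantizers \cite{bl}, maximum-volume bases \cite{ak}, and the coding of smooth functions by extrapolation \cite{kt}. Our count of time intervals follows adaptive approximation \cite{bs,rote}, which has been applied to centralized solution paths in \cite{giesen}. Semiconvexity of optimal values is classical, and its relation to the optimizer is studied in \cite{rwn}. Our hard instances use nearly parallel constraints, as Robinson's example does \cite{robinson}.

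\subsection{Contributions}
We consider strongly convex problems on a box, with $r\ge2$ bounded derivatives and a uniform Slater margin. Nonlinear convex global inequalities are allowed. Table~\ref{tab} gives the order of the smallest worst-case error of a deterministic protocol on a fixed connected graph. The precise conditions, including the dimensions needed for the lower bounds, are in Theorem~\ref{main}.

\begin{table}[h]
\centering
\caption{Optimal error at $R$ bits per unit time and link.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Constraint qualification & LFCs per agent & Error\\
\hline
Slater and uniform independence & at most $M$ & $R^{-(r-1)}$\\
Slater & at most $M$, $M\ge3$ & $R^{-r/3}$\\
Slater & any number & $R^{-r/(r+1)}$\\
\hline
\end{tabular}
\end{table}

The first row gives a precise sense in which switching is negligible: the order is the same as without LFCs, although the optimal trajectory has corners. The other rows show that Slater's condition is not enough for this conclusion, whatever the algorithm. The last lower bound holds already for quadratic costs and affine constraints. These are minimax statements, and the hard instances depend on $R$.

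The exponents have a simple origin. During a time $\tau$ the data change unpredictably by $\tau^r$. Under Slater's condition this can displace the optimizer by $\tau^{r/2}$. In the same time the optimizer can travel a distance $\sqrt\tau$. Along the way it meets a new feature of a smooth constraint after each distance $\tau$, or a new constraint after each distance $\tau^{r/2}$. The network must therefore deliver $\tau^{-1/2}$ or $\tau^{(1-r)/2}$ bits within the time $\tau$. The main difficulty is to attain the second count, since no agent knows where the switches are and the optimal prices may be nonunique and discontinuous.

Section II fixes the communication model. Section III states the theorem and constructs the algorithms. Section IV proves the lower bounds through three case studies. Section V concludes, and Section VI contains the deferred proofs.

\section{Preliminaries}
\subsection{Notations and Communication Model}
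We write $\|\cdot\|$ for the Euclidean norm and $\B=[-1,1]^n$. The $N$ agents are the vertices of a fixed connected undirected graph. The letters $C,c$ and the symbol $O(\cdot)$ denote positive constants and bounds that depend only on $N$ and on the parameters $n,q,r,L,\sigma$ introduced below. They never depend on $R$, on the instance, or on the number of LFCs.

\begin{definition}[Protocol]
In a protocol of rate $R$, each agent sends one bit to each neighbor at each time $k/R$, $k=0,1,\dots$. The bit arrives one \emph{slot} later, at time $(k+1)/R$. The bits and the decision $x_i(t)$ of agent $i$ are arbitrary deterministic functions of $t$, of its own data on $[0,t]$, and of the bits it has received. The agents know the graph and the problem class.
\end{definition}

Ties in the algorithms are broken by a fixed rule. Thus anything computed from broadcast messages is known to all agents.

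\subsection{Summation with Few Bits}
A small sum can be computed cheaply even when its terms are large.

\begin{lemma}\label{sum}
Let $A,\theta>0$ be known to all agents. Suppose agent $i$ holds $a_i\in\R$ and $|\sum_i a_i|\le A\theta$. In a number of slots depending only on $A$ and $N$, all agents can obtain the same number within $\theta/2$ of $\sum_i a_i$.
\end{lemma}
\begin{proof}
Each agent rounds $Na_i/\theta$ to a nearest integer. The sum of these integers has absolute value at most $NA+N/2$, so it is determined by its residue modulo a fixed integer larger than $2NA+N$. Add the residues along a spanning tree and broadcast the result. Multiplying the recovered sum by $\theta/N$ gives the estimate.
\end{proof}

\section{Main Results}
\subsection{Problem Formulation and Data-Rate Theorem}
The optimal trajectory is
\begin{equation}\label{problem}
\begin{split}
x^\star(t)&=\arg\min_x\ \sum_{i=1}^N f_i(x_i,t),\\
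\text{s.t. }&\sum_{i=1}^N h_i(x_i,t)\trianglelefteq0,\quad x_i\in X_i(t)\ \ \forall i,
\end{split}
\end{equation}
where $X_i(t)=\{x_i\in\B: g_{i,m}(x_i,t)\le0\ \forall m\}$ is given by finitely many LFCs. The map $h_i$ has $q\ge1$ components, of which the first $l$ are $A_ix_i-b_i(t)$. The sign $\trianglelefteq$ means equality in these $l$ components and $\le$ in the others. The \emph{data} of agent $i$ are $f_i$, the components of $h_i$, and the $g_{i,m}$. Fix an integer $r\ge2$ and $L,\sigma>0$.

\begin{assumption}\label{a1}
The data are $C^r$ on $2\B\times\R$, and their partial derivatives of orders $0,\dots,r$ are bounded by $L$. They are convex in $x_i$, and $f_i$ is $\sigma$-strongly convex in $x_i$.
\end{assumption}

\begin{assumption}[Uniform Slater condition]\label{a2}
For every $t$, each $X_i(t)$ contains a point where all $g_{i,m}\le-\sigma$. For every $t$ and every $e\in\R^q$ with $\|e\|\le\sigma$, there are $x_i\in X_i(t)$ with $\sum_i h_i(x_i,t)\trianglelefteq e$.
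\end{assumption}

List all scalar constraints of \eqref{problem}, including the faces of $\B^N$, as $c_j(x,t)=0$ or $c_j(x,t)\le0$. The next assumption is used only for the first row of Table~\ref{tab}.

\begin{assumption}[Uniform independence]\label{a3}
For every $t$, the inequality $\|\sum_j\mu_j\nabla c_j(x^\star(t),t)\|\ge\sigma\|\mu\|$ holds for all $\mu$ supported on $\{j:c_j(x^\star(t),t)\ge-\sigma\}$.
\end{assumption}

Let $\cP_M$ be the class of problems that satisfy Assumptions \ref{a1}--\ref{a2} and have at most $M$ LFCs per agent. Let $\cP_M^{\rm reg}$ be its subclass satisfying Assumption \ref{a3}, and let $\cP_\infty=\bigcup_M\cP_M$. Define
\[
E(\cP,R)=\inf_{\text{protocols}}\ \sup_{\cP}\ \limsup_{t\to\infty}\|x(t)-x^\star(t)\|,
\]
where the protocols have rate $R$.

\begin{theorem}\label{main}
Let $N\ge2$, $l\ge1$, $n\ge l+2$, $\sigma\le1/2$, and $L\ge L_0$, where $L_0$ depends only on $n$ and $r$. For fixed $M$, as $R\to\infty$,
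\begin{subequations}
\begin{align}
E(\cP_M^{\rm reg},R)&=\Theta(R^{-(r-1)}),&&M\ge0,\label{lawa}\\
E(\cP_M,R)&=\Theta(R^{-r/3}),&&M\ge3,\label{lawb}\\
E(\cP_\infty,R)&=\Theta(R^{-r/(r+1)}).\label{lawc}
\end{align}
\end{subequations}
The upper constants in \eqref{lawa} and \eqref{lawb} may depend on $M$.
\end{theorem}

The upper bounds are Theorems \ref{price} and \ref{model} below, which do not need the restrictions in the first sentence. The lower bounds are proved in Section IV.

We first collect the convex analysis used by both algorithms. Let $v(t)$ be the optimal value of \eqref{problem}, and put
\[
\rho=2NL/\sigma,\qquad \Lambda=[-\rho,\rho]^l\times[0,\rho]^{q-l}.
\]
For a price $\lambda\in\Lambda$, let
\[
d_i(\lambda,t)=\min_{x_i\in X_i(t)}\{f_i(x_i,t)+\lambda^\top h_i(x_i,t)\},
\]
and denote the minimizer by $x_i(\lambda,t)$. Write $d=\sum_i d_i$, and let $G(\lambda,t)=v(t)-d(\lambda,t)$ be the duality gap. Each $d_i$ is concave in $\lambda$, so $G$ is convex in $\lambda$. With $\rho'=2L(1+q\rho)/\sigma$, define
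\begin{align*}
P_i(x_i,\lambda,t)&=f_i+\lambda^\top h_i+\rho'\max\{0,g_{i,1},g_{i,2},\dots\},\\
F(x,t)&=\max_{\lambda\in\Lambda}\sum_i P_i(x_i,\lambda,t).
\end{align*}

\begin{lemma}\label{dual}
Under Assumptions \ref{a1}--\ref{a2}, we have $d_i=\min_{\B}P_i$, $\min_\Lambda G(\cdot,t)=0$, and $F(x^\star(t),t)=v(t)$. For $\lambda\in\Lambda$ and $x\in\B^N$,
\begin{align}
\tfrac\sigma2\|x(\lambda,t)-x^\star(t)\|^2&\le G(\lambda,t),\label{gap}\\
\tfrac\sigma2\|x-x^\star(t)\|^2&\le F(x,t)-v(t).\label{growth}
\end{align}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{time}
Under Assumptions \ref{a1}--\ref{a2}, there is a constant $\kappa$ such that $V(t)=v(t)+\kappa t^2$ is convex and the following hold.
\begin{enumerate}
\item The measure $\nu=V''$ has mass at most $C$ on every interval of length one.
\item On a time interval of length $\tau\le1$, the curve $x^\star$ has length at most $C\sqrt\tau$.
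\item For $J=[t-\delta,t+\delta]$, put
\[
\Gamma(J)=V(t+2\delta)+V(t-2\delta)-2V(t).
\]
For all $\lambda\in\Lambda$ and $s,s'\in[t-\frac32\delta,t+\frac32\delta]$,
\begin{equation}\label{compare}
G(\lambda,s)\le7G(\lambda,s')+7\Gamma(J).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

An optimal price may jump. By \eqref{compare}, however, the \emph{sets} of nearly optimal prices at nearby times have comparable shapes. The first algorithm tracks these sets.

\subsection{Price Scheduling for Any Number of LFCs}
Let $\tau>0$ be small. At time $k\tau$, $k\ge r-1$, each agent extrapolates its data by polynomials of degree $r-1$ in $t$ from the times $k\tau,\dots,(k-r+1)\tau$. The error on $\B\times[k\tau,(k+3)\tau]$ is $O(\tau^r)$. Substituting these predictions into $P_i$ and minimizing over $\B$ gives a function $\hat d_i$. By Lemma \ref{dual},
\begin{equation}\label{predict}
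|\hat d_i-d_i|\le C\tau^r\quad\text{on }\Lambda\times[k\tau,(k+3)\tau].
\end{equation}
This does not require the predicted data to be convex. During $[k\tau,(k+1)\tau]$ the agents use the $\hat d_i$ to agree on prices for the window
\[
W_k=[(k+1)\tau,(k+2)\tau].
\]

\begin{definition}[Bracket]
A bracket of level $\theta$ at time $t$ is a nondegenerate $q$-simplex $\Delta\subset\Lambda$ with two properties. First, $G(\cdot,t)\le6\theta$ on $\Delta$. Second, every $\lambda\in\Lambda$ with $G(\lambda,t)\le\theta$ has barycentric coordinates of absolute value at most $2q+3$ with respect to $\Delta$.
\end{definition}

The next lemma moves and sharpens a bracket at a cost that is independent of its size and shape. Put $\theta_*=C_*\tau^r$, where $C_*$ is a large constant fixed in the proof.

\begin{lemma}\label{refine}
Suppose all agents know a bracket $\Delta$ of level $\theta\ge\theta_*$ at time $t$, and let $\lambda_0$ be a vertex of $\Delta$. Let $s\in[k\tau,(k+3)\tau]$ satisfy, on $\Lambda$,
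\begin{equation}\label{close}
G(\cdot,s)\le7G(\cdot,t)+7\theta,\quad G(\cdot,t)\le7G(\cdot,s)+7\theta.
\end{equation}
For any given $\theta'\in[\theta/100,\theta]$, the agents can obtain in $O(1)$ slots a bracket of level $\theta'$ at time $s$ and an estimate of $G(\lambda_0,s)$ with error at most $2\theta'$.
\end{lemma}
\begin{proof}
Use affine coordinates in which $\Delta$ has vertices $\lambda_0=0,e_1,\dots,e_q$. Drop the argument $s$, and let $S=\{\lambda\in\Lambda:G(\lambda)\le\theta'\}$.

\emph{Step 1: Size of $S$.} By \eqref{close}, $G\le49\theta\le4900\theta'$ on $\Delta$. Shrinking $\Delta$ toward a minimizer of $G$ shows that $S$ contains a translate of $\Delta/4900$. Hence, for a small constant $\eta$, it contains a cube $z+[-\eta,\eta]^q$ with $z\in\eta\mathbb Z^q$.

If $\lambda\in S$, then $G(\lambda,t)\le14\theta$. Let $\lambda^\star$ minimize $G(\cdot,t)$. Both $\lambda^\star$ and $\lambda^\star+(\lambda-\lambda^\star)/14$ have gap at most $\theta$ at time $t$. Therefore $\|\lambda\|_\infty\le27(2q+3)$. Call the points of $\Lambda\cap\eta\mathbb Z^q$ that obey this bound \emph{test points}. There are $O(1)$ of them, and they include all lattice points of $S$.

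\emph{Step 2: Removal of large gaps.} Lemma \ref{sum} needs a bound on the sum in advance, and concavity supplies one. Let $\bar\lambda$ be the barycenter of $\Delta$. Fix a constant $H\ge1$ such that $\lambda'=\bar\lambda+(\lambda-\bar\lambda)/H\in\Delta$ for every test point $\lambda$. The numbers
\[
D_i=Hd_i(\lambda')-(H-1)d_i(\bar\lambda)-d_i(\lambda)
\]
are nonnegative. Since
\[
\sum_iD_i=G(\lambda)+(H-1)G(\bar\lambda)-HG(\lambda'),
\]
we have $|\sum_iD_i-G(\lambda)|\le49H\theta$. Choose $C_*$ so that the error in \eqref{predict} is at most $\theta_*/(800HN)$.

Agent $i$ vetoes $\lambda$ if its value of $D_i$, computed from $\hat d_i$, exceeds $51H\theta$. The vetoes are broadcast. A point of $S$ has all $D_i\le50H\theta$ and is not vetoed. A point that is not vetoed has all $D_i\le52H\theta$, so $G(\lambda)=O(\theta')$. For each such point, Lemma \ref{sum} and \eqref{predict} give a common estimate $Y(\lambda)$ of
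\[
\sum_i\big(d_i(0)-d_i(\lambda)\big)=G(\lambda)-G(0)
\]
with error at most $\theta'$.

\emph{Step 3: The new bracket.} Since $z\in S$ and $G\ge0$,
\[
-\theta'\le\min Y+G(0)\le2\theta'.
\]
Thus $-\min Y$ is the required estimate. Let $Z$ consist of the remaining test points with $Y\le\min Y+3\theta'$. Then $Z$ contains all lattice points of $S$, and $G\le6\theta'$ on $Z$.

Choose a simplex of maximum volume with vertices in $Z$. It is nondegenerate because $z$ and all $z+\eta e_j$ belong to $Z$. By convexity, $G\le6\theta'$ on it. Each of its barycentric coordinates $\beta$ satisfies $|\beta|\le1$ on $Z$, since otherwise exchanging a vertex would increase the volume.

For $\lambda\in S$, the cube $(\lambda+z)/2+[-\eta/2,\eta/2]^q$ lies in $S$ and contains a lattice point $z'$. Hence
\[
\lambda=2z'-z+\sum_j\alpha_j\eta e_j,\qquad|\alpha_j|\le1.
\]
As $\beta$ is affine and $|\beta(z+\eta e_j)-\beta(z)|\le2$, we obtain $|\beta(\lambda)|\le3+2q$.
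\end{proof}

The simplex spanned by a corner of $\Lambda$ and its adjacent corners is a bracket of some constant level at every time. Repeated use of Lemma \ref{refine} with $s=t$ therefore reaches any smaller level $\theta\ge\theta_*$ in $O(\log(1/\tau))$ slots. We call this a \emph{cold start}.

The algorithm bisects $W_k$ adaptively. Each interval $J$ in the resulting tree carries a bracket at its midpoint, with a vertex $\lambda_J$ and a level
\begin{equation}\label{invariant}
\theta_J\ge\Gamma(J).
\end{equation}
\begin{enumerate}
\item Obtain a bracket of level $C_0\tau$ for the root $W_k$ by a cold start, where $C_0$ is a large constant.
\item If $\theta_J\le\theta_*$, make $J$ a leaf. At each $t\in J$, agent $i$ will apply $x_i(t)=x_i(\lambda_J,t)$, using its true current data.
\item Otherwise put $\theta'=\theta_J/100$. For each half $J'$ of $J$, obtain an estimate $\hat\Gamma$ of $\Gamma(J')$ with error at most $9\theta'$, as described in the proof below. Set
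\[
\theta_{J'}=\min\{\theta_J,\hat\Gamma+10\theta'\}.
\]
Obtain a bracket of this level at the midpoint of $J'$ by Lemma \ref{refine}, and process $J'$ in the same way.
\end{enumerate}
Before time $r\tau$, agent $i$ applies any point of $X_i(t)$.

\begin{theorem}\label{price}
For every $R>0$, there is a protocol of rate $R$ such that, for every problem in $\cP_\infty$, $x_i(t)\in X_i(t)$ for all $i$ and $t\ge0$, and
\[
\|x(t)-x^\star(t)\|\le CR^{-r/(r+1)}\quad\forall t\ge1.
\]
\end{theorem}
\begin{proof}
For $J=[t-\delta,t+\delta]$,
\begin{equation}\label{tent}
\Gamma(J)=\int\max\{0,2\delta-|s-t|\}\,d\nu(s).
\end{equation}
Thus \eqref{invariant} holds at the root for large $C_0$, and $\Gamma(J')\le\Gamma(J)$ for each half $J'$ of $J$.

We show that step 3 costs $O(1)$ slots. The number $\Gamma(J')$ is a second difference of $V$ at three times in $[t-\frac32\delta,t+\frac32\delta]$. By \eqref{compare} and \eqref{invariant}, each of these times satisfies \eqref{close} with $\theta=\theta_J$. Write
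\[
V(s)=G(\lambda_J,s)+\big(d(\lambda_J,s)+\kappa s^2\big).
\]
Three uses of Lemma \ref{refine} give the second difference of the first term within $8\theta'$. That term lies in $[0,49\theta_J]$, and $0\le\Gamma(J')\le\theta_J$. Hence the second difference of the other term is $O(\theta')$. Lemma \ref{sum} and \eqref{predict} give it within $\theta'$, with one agent supplying the known contribution of $\kappa s^2$. This yields $\hat\Gamma$.

It follows that $\theta'\le\theta_{J'}\le\theta_J$, so Lemma \ref{refine} provides the new bracket. Moreover,
\begin{equation}\label{recursion}
\Gamma(J')\le\theta_{J'}\le\Gamma(J')+0.19\,\theta_J.
\end{equation}

Next we count the intervals. Let $T_j$ be the sum of $\theta_J$ over the intervals of depth $j$. Their integrands in \eqref{tent} have height $\tau2^{-j}$, and at most two are positive at any point. So the sum of their $\Gamma(J)$ is at most $C\tau2^{-j}$. By \eqref{recursion},
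\[
T_j\le C\tau2^{-j}+0.38\,T_{j-1}.
\]
Since $0.38<1/2$, induction gives $T_j\le C\tau2^{-j}$ with a larger $C$. Only intervals with $\theta_J>\theta_*$ are bisected. Their number is at most
\[
\sum_{j\ge0}\min\Big\{2^j,\frac{C\tau2^{-j}}{\theta_*}\Big\}
\le C\sqrt{\tau/\theta_*}\le C\tau^{(1-r)/2}.
\]
This bound also covers the cold start, because $r\ge2$.

The schedule for $W_k$ is therefore ready on time if $R\ge C\tau^{-(r+1)/2}$. On a leaf, \eqref{compare} gives $G(\lambda_J,t)\le49\theta_*$, and \eqref{gap} bounds the error by $C\tau^{r/2}$. Take $\tau=(C/R)^{2/(r+1)}$. For large $R$, this $\tau$ is small and $r\tau\le1$. For the remaining $R$, any locally feasible decision meets the bound after enlarging $C$.
\end{proof}

\begin{remark}
Each window begins with a cold start, so the algorithm needs no initialization. The agents exchange only vetoes and residues of dual values, and they never identify an active set. The global constraints are violated by at most a constant times the tracking error.
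\end{remark}

\subsection{Model Streaming for a Bounded Number of LFCs}
With few LFCs, it can be cheaper to transmit the data themselves in a thin tube around the optimal trajectory. To exploit Assumption \ref{a3}, we need an error bound.

Under that assumption, the optimal multipliers $\mu^\star$ exist, have at most $Nn$ nonzero entries, and satisfy $\|\mu^\star\|_1\le C_\mu$ for a constant $C_\mu$. Put $f=\sum_if_i$. Consider $x\in\B^N$ and a vector $\mu$ that is nonnegative on the inequalities, with $\|\mu\|_1\le C_\mu$. Call $(x,\mu)$ a \emph{$\delta$-KKT pair} at time $t$ if, at $(x,t)$,
\begin{itemize}
\item $\|\nabla f+\sum_j\mu_j\nabla c_j\|\le\delta$ and all $c_j\le\delta$;
\item $c_j\ge-\delta$ whenever $j$ is an equality or $\mu_j\ne0$.
\end{itemize}

\begin{lemma}\label{kkt}
Under Assumptions \ref{a1}--\ref{a3}, every $\delta$-KKT pair at time $t$ satisfies $\|x-x^\star(t)\|\le C\delta$. In particular, $x^\star$ is $C$-Lipschitz.
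\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}\label{model}
For every $R>0$ and $M\ge0$, there are protocols of rate $R$ with $x_i(t)\in X_i(t)$ for all $i$ and $t\ge0$ such that, for all $t\ge1$,
\[
\|x(t)-x^\star(t)\|\le
\begin{cases}
C\big(\frac{M+1}{R}\big)^{r/3}&\text{on }\cP_M,\\[1mm]
C\big(\frac{M+1}{R}\big)^{r-1}&\text{on }\cP_M^{\rm reg}.
\end{cases}
\]
\end{theorem}
\begin{proof}
As before, we may assume that $R/(M+1)$ is large. Let $\tau$ be small, and put $\varrho=k_0\tau$ for an integer constant $k_0\ge1$ chosen below. A center $p\in\tau\mathbb Z^{Nn}$ defines the cell
\[
Q(p)=\{x\in\B^N:\|x-p\|_\infty\le3\varrho\}.
\]
The \emph{table} $(p,k)$ lists the values of all data of every agent $i$, rounded to multiples of $\tau^r$. The values are taken at the points of $\tau\mathbb Z^n$ within sup-distance $3\varrho+r\tau$ of $p_i$, and at the times $k\tau,\dots,(k-r+1)\tau$. A table has $O(M+1)$ entries. All centers below are within $O(\tau)$ of $\B^N$, so the sample points lie in $2\B$.

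\emph{Step 1: Moving a table.} Suppose all agents know a table, and either $p$ moves by one lattice step or $k$ increases by one. Each new entry is preceded by $r$ known entries on a lattice line in space or time. Extrapolation predicts it within $C\tau^r$. Its owner therefore needs to broadcast only a residue modulo a constant. The move costs $O(M+1)$ slots.

\emph{Step 2: Estimating the optimizer.} For $(x,t)\in Q(p)\times W_k$, use tensor-product interpolation on a block of $r^n$ lattice points next to $x_i$ and on the $r$ sample times. This reproduces polynomials of total degree $r-1$. By Taylor's theorem, it gives the data within $C\tau^r$ and their gradients within $C\tau^{r-1}$, where $C$ is independent of $k_0$.

Suppose $x^\star(t)\in Q(p)$. On $\cP_M$, let $\hat x(t)$ minimize the resulting approximation of $F(\cdot,t)$ over $Q(p)$, up to $\tau^r$. By \eqref{growth},
\begin{equation}\label{est1}
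\|\hat x(t)-x^\star(t)\|\le C_1\tau^{r/2}.
\end{equation}
On $\cP_M^{\rm reg}$, choose instead a $C\tau^{r-1}$-KKT pair for the approximate values and gradients, with $\hat x(t)\in Q(p)$. One exists because the true optimal pair qualifies. It is an $O(\tau^{r-1})$-KKT pair for the true data, so Lemma \ref{kkt} gives
\begin{equation}\label{est2}
\|\hat x(t)-x^\star(t)\|\le C_1\tau^{r-1}.
\end{equation}

A first estimate, for the time $r\tau$, is obtained without a table. A cold start gives a price with gap at most $6\theta_*$, and each agent minimizes its predicted $P_i$ over $\B$ at this price. Strong convexity of the true $P_i$ and \eqref{gap} give \eqref{est1} for the result.

The constant $C_1$ is independent of $k_0$. Choose $k_0\ge4C_1$, so that all these errors are at most $\varrho/4$. The agents round the first estimate to the lattice and broadcast this center and its table. The whole start-up costs $O((M+1)\log(1/\tau))$ slots.

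\emph{Step 3: Following the trajectory.} Distances in this step are in the sup-norm. Job $k$ first advances the table to time $k\tau$. It then runs through a fixed partition of $W_k$, fine enough that $x^\star$ moves by at most $\varrho/4$ on each piece. Lemma \ref{time} provides one partition for the whole class. At each partition point $t$, all agents compute $\hat x(t)$. If its distance from $p$ exceeds $2\varrho$, they move $p$ to a lattice point nearest to $\hat x(t)$. Only these moves require communication.

By induction, $x^\star$ is within $9\varrho/4$ of $p$ after each test and within $5\varrho/2$ of $p$ until the next. Thus it stays in $Q(p)$, and each change of center consists of $O(1)$ lattice steps. After a change, its distance from $p$ is at most $3\varrho/4$. At the next change, this distance exceeds $7\varrho/4$. So $x^\star$ travels at least $\varrho$ between changes. By Lemmas \ref{time} and \ref{kkt}, a window has $O(\tau^{-1/2})$ changes on $\cP_M$ and $O(1)$ changes on $\cP_M^{\rm reg}$.

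\emph{Step 4: Timing.} For a large constant $C$, take
\[
\tau=\Big(\frac{C(M+1)}R\Big)^{2/3}\quad\text{or}\quad\tau=\frac{C(M+1)}R,
\]
respectively. Job $k$ can start at time $k\tau$, is due at time $(k+1)\tau$, and takes at most $\tau/2$. The start-up causes a backlog of duration $O(\tau\log(1/\tau))$, which shrinks by $\tau/2$ per job. For small $\tau$, every window that meets $[1,\infty)$ is therefore ready on time.

At time $t$, agent $i$ computes $\hat x(t)$ from the table scheduled for $t$ and projects its own block onto $X_i(t)$. This does not increase the distance to $x_i^\star(t)$. If no table is ready, it applies any point of $X_i(t)$. The result follows from \eqref{est1} and \eqref{est2}.
\end{proof}

\section{Case Studies}
This section proves the lower bounds in Theorem \ref{main} by analyzing three explicit families. In each, the data of agent 1 encode bits that agent 2 needs shortly afterward.

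Denote the first three coordinates of $x_i$ by $u_i,y_i,z_i$. The $l$ global equalities require coordinates $3,\dots,l+2$ to sum to zero over the agents. Any further components of $h_i$ equal $-1$. Agents $2,\dots,N$ have cost $\frac12\|x_i\|^2$ and no LFCs.

Fix smooth functions $\chi,\psi:\R\to[0,1]$. The function $\chi$ is supported in $(0,3)$ and equals one on $[1,2]$. The function $\psi$ is supported in $(-\frac12,\frac12)$ and equals one near zero. Fix $c_0\in(0,1/20]$ with $c_0\sup|\psi''|\le2$. For small $\tau$ and words $\omega^1,\omega^2,\ldots\in\{0,1\}^K$, put
\[
\omega_j(t)=c_0\sum_{k\ge1}\omega_j^k\,\chi\Big(\frac{t-2\pi k}{\tau}\Big),\quad j=1,\dots,K.
\]

\begin{lemma}\label{count}
Suppose the words enter the problem at time $t$ only through the values $\omega_j(t)$ in the data of agent 1. Suppose that, for every $k$, changing $\omega^k$ changes $x_2^\star$ by at least $2\varepsilon$ at some time in $2\pi k+[\tau,2\tau]$. If
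\begin{equation}\label{toofew}
K>2(N-1)R\tau,
\end{equation}
then every protocol of rate $R$ has $\limsup_{t\to\infty}\|x(t)-x^\star(t)\|\ge\varepsilon$ for some sequence of words.
\end{lemma}
\begin{proof}
Fix $\omega^1,\dots,\omega^{k-1}$. Bits sent up to time $2\pi k$ do not depend on $\omega^k$. At most $2(N-1)R\tau$ later bits from agent 1 arrive by time $2\pi k+2\tau$. These bits determine the behavior of all other agents up to that time. By \eqref{toofew}, two values of $\omega^k$ produce the same bits, and hence the same $x_2$. For one of them, the error is at least $\varepsilon$ at some time in $2\pi k+[\tau,2\tau]$. Choose this value and continue with $k+1$. By causality, later choices do not alter earlier errors.
\end{proof}

\subsection{No LFCs}
Let $K=1$ and
\[
f_1=\tfrac12\|x_1\|^2+\tau^r\omega_1(t)\sin(z_1/\tau).
\]
The derivatives up to order $r$ are bounded independently of $\tau\le1$, and $f_1$ is $\frac12$-strongly convex. The optimality conditions give
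\[
z_1^\star=-(N-1)z_2^\star,\qquad Nz_2^\star=\tau^{r-1}\omega_1(t)\cos(z_1^\star/\tau).
\]
Thus $|z_1^\star|\le c_0\tau$ and the cosine exceeds $1/2$. All coordinates other than the $z_i^\star$ vanish. Only the equalities are nearly active, and their gradients are orthogonal with norm $\sqrt N$. Agent 2 alone can meet any right-hand side of norm at most $1/2$. So the problem belongs to $\cP_0^{\rm reg}$ if $L\ge L_0$.

Changing $\omega^k$ changes $z_2^\star(2\pi k+\tau)$ by at least $c_0\tau^{r-1}/(2N)$. Lemma \ref{count} with $\tau=1/(4NR)$ proves the lower bound in \eqref{lawa}.

\subsection{Three Smooth LFCs}
Write $(u,y,z)=(u_1,y_1,z_1)$, and put
\begin{gather*}
f_1=\tfrac12\|x_1\|^2+y,\qquad a=\sqrt\tau,\qquad\gamma=\tau^{r/2},\\
b(t)=\tfrac1{10}\sin(t-\tau).
\end{gather*}
Given functions $\Phi(u)$ and $\Psi(u,t)$, consider the three LFCs
\begin{equation}\label{triple}
\begin{split}
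\Phi-y+(au-b)&\le0,\\
\Phi-y+(\gamma z-\gamma^2\Psi)&\le0,\\
\Phi-y-(au-b)-(\gamma z-\gamma^2\Psi)&\le0.
\end{split}
\end{equation}
For a spacing $w$, let $K=\lfloor a/(20w)\rfloor$ and $\xi_j=jw$ for $1\le j\le K$. Since $a\xi_j\le\tau/20\le\frac1{10}\sin\tau$, there is a time $t_{jk}\in2\pi k+[\tau,2\tau]$ with $b(t_{jk})=a\xi_j$.

In this subsection take
\[
w=\tau,\quad\Phi=u^2,\quad\Psi=\sum_j\omega_j(t)\psi(u/\tau-j).
\]
The summands have disjoint supports in $u$, so the derivatives of $\gamma^2\Psi$ up to order $r$ are uniformly bounded. The LFCs are convex because $|\gamma^2\Psi_{uu}|\le2$. At $(u,y,z)=(0,1,0)$ they have values below $-1/2$. Agent 2 again meets any right-hand side of norm at most $1/2$. Thus the problem belongs to $\cP_3$ if $L\ge L_0$.

We claim that at time $t_{jk}$ the optimizer is
\begin{equation}\label{readout}
\begin{gathered}
(u,y,z)=(\xi_j,\ \xi_j^2,\ c_0\gamma\omega_j^k),\\
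z_i=-z/(N-1)\quad(i\ge2),
\end{gathered}
\end{equation}
with all other coordinates zero. This point is feasible and lies inside the box. All three LFCs are active there, $\Phi'=2\xi_j$, and $\Psi_u=0$. Give the first global equality the multiplier $z/(N-1)$, and give the other global constraints the multiplier zero. Stationarity then reduces to the following equations for the multipliers of \eqref{triple}:
\begin{align*}
\mu_1+\mu_2+\mu_3&=1+\xi_j^2,\\
a(\mu_1-\mu_3)&=-\xi_j(3+2\xi_j^2),\\
\gamma(\mu_2-\mu_3)&=-Nz/(N-1).
\end{align*}
Their solution satisfies $|\mu_1-\mu_3|\le1/5$ and $|\mu_2-\mu_3|\le1/10$. Hence $\mu_3\ge7/30$, and all three multipliers are positive. By convexity, \eqref{readout} is optimal.

Agent 2 thus reads each of the $K$ bits in turn, with amplitude $c_0\gamma/(N-1)$. Here $K\ge c\tau^{-1/2}$, so \eqref{toofew} holds for $\tau=c'R^{-2/3}$ with a small constant $c'$ and large $R$. Lemma \ref{count} gives an error of at least $cR^{-r/3}$, which is the lower bound in \eqref{lawb}.

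\subsection{Many Affine LFCs}
Keep the same costs, and take $w=\gamma$. For each $j=1,\dots,K$, impose a separate triple \eqref{triple} with
\[
\Phi=2\xi_ju-\xi_j^2,\qquad\Psi=\omega_j(t).
\]
All $3K$ constraints are affine in the decision. Their derivative bounds and the Slater margin at $(0,1,0)$ do not depend on $K$. Hence the problem belongs to $\cP_\infty$.

At time $t_{jk}$ and at the point \eqref{readout}, triple $j$ has the same values and gradients as in Section IV-B. Every constraint of a triple $j'\ne j$ has value at most
\[
-(\xi_j-\xi_{j'})^2+c_0\gamma^2<0.
\]
So \eqref{readout} is again optimal. Now $K\ge c\tau^{(1-r)/2}$, and \eqref{toofew} holds for $\tau=c'R^{-2/(r+1)}$. Lemma \ref{count} gives an error of at least $cR^{-r/(r+1)}$. Together with Theorems \ref{price} and \ref{model}, this proves Theorem \ref{main}.\hfill$\square$

\section{Conclusions}
Under the conditions of Theorem \ref{main}, we have determined the optimal tracking error of distributed TVRA as a function of the bit rate, up to constant factors. With boundedly many uniformly independent constraints, switching costs nothing in order. With only a Slater margin, three LFCs lower the exponent from $r-1$ to $r/3$, and arbitrarily many lower it to $r/(r+1)$. The algorithms are optimal in their use of bits, but they assume unrestricted local computation and have large constants. The sharp dependence on the graph, on the number of global constraints, and on $M$ between the last two regimes remains open.

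\section{Appendix}
\subsection{Proof of Lemma \ref{dual}}
Fix $t$. Replace the right-hand side of the global constraints by $e$. The optimal value is convex in $e$, and by Assumption \ref{a2} its absolute value is at most $NL$ for $\|e\|\le\sigma$. It therefore has a subgradient $-\lambda^\star$ at zero with $\|\lambda^\star\|\le\rho$. Monotonicity in the inequality components gives $\lambda^\star\in\Lambda$, and the subgradient inequality gives $d(\lambda^\star,t)\ge v(t)$. With weak duality, $\min_\Lambda G=0$.

Let $x_i\in\B$ have largest constraint value $\epsilon>0$. Moving it toward the local Slater point by the fraction $\epsilon/(\epsilon+\sigma)$ makes it feasible. The convex function $f_i+\lambda^\top h_i$ is bounded in absolute value by $L(1+q\rho)$, so it increases by at most $\rho'\epsilon$. Hence $\min_\B P_i=d_i$, and $x_i(\lambda,t)$ attains this minimum.

The function $\sum_iP_i$ is $\sigma$-strongly convex, and its value at $x^\star$ is at most $v$. This proves \eqref{gap}. Finally, $F\ge d(\lambda^\star,t)=v$ on $\B^N$, and $F(x^\star,t)=v$ by feasibility. Strong convexity of $F$ gives \eqref{growth}.\hfill$\square$

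\subsection{Proof of Lemma \ref{time}}
Let $x$ be the midpoint of $x_+$ and $x_-$, and let $D=\|x_+-x_-\|$. For any datum $\varphi$, Taylor expansion in time, the bound on mixed derivatives, and convexity in $x$ give
\[
\varphi(x_+,t+\delta)+\varphi(x_-,t-\delta)-2\varphi(x,t)\ge-C\delta D-C\delta^2.
\]
The same holds for the negative of an affine component. For the total cost, the right-hand side gains $\sigma D^2/4$. The inequality is preserved by maxima, by choosing a function that attains the maximum at $(x,t)$. It is also preserved by nonnegative combinations with bounded total weight. By Young's inequality, both $U=F$ and $U=\sum_iP_i(\cdot,\lambda,\cdot)$ satisfy
\[
U(x_+,t+\delta)+U(x_-,t-\delta)-2U(x,t)\ge\tfrac\sigma8D^2-2\kappa\delta^2
\]
for a constant $\kappa$.

Take $x_\pm$ to be the minimizers over $\B^N$ at the times $t\pm\delta$. The functions $v$ and $d(\lambda,\cdot)$ are $C$-Lipschitz, being minima of such functions. It follows that $V$ and $d(\lambda,t)+\kappa t^2$ are convex in $t$, and that statement 1 holds. Moreover,
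\begin{align*}
\tfrac\sigma8\|x^\star(t+\delta)-x^\star(t-\delta)\|^2
&\le V(t+\delta)+V(t-\delta)-2V(t)\\
&\le\delta\,\nu\big((t-\delta,t+\delta)\big).
\end{align*}
Sum the square roots over any partition and apply the Cauchy--Schwarz inequality. This proves statement 2.

For statement 3, let $\ell$ be the chord of $V$ over $[t-2\delta,t+2\delta]$. On this interval $\ell-V$ is nonnegative and concave, with midpoint value $\Gamma(J)/2$. Hence $0\le\ell-V\le\Gamma(J)$. The function
\[
\tilde G(s)=G(\lambda,s)+\ell(s)-V(s)=\ell(s)-d(\lambda,s)-\kappa s^2
\]
is also nonnegative and concave. The point $s'$ is a convex combination of $s$ and an endpoint of the interval, with weight at least $1/7$ on $s$. Thus $\tilde G(s)\le7\tilde G(s')$, which gives \eqref{compare}.\hfill$\square$

\subsection{Proof of Lemma \ref{kkt}}
Since $\B^N$ is bounded, we may assume that $\delta$ is small. Put $D=\|x-x^\star\|$. Apply strong convexity to $f+\sum_j\mu_jc_j$ at $x$ and to $f+\sum_j\mu_j^\star c_j$ at $x^\star$. Adding the two inequalities gives
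\[
\sigma D^2\le\delta D+\sum_j(\mu_j-\mu_j^\star)\big(c_j(x^\star)-c_j(x)\big).
\]
Each summand is at most $\delta|\mu_j-\mu_j^\star|$. This is clear for an equality. For an inequality with $\mu_j>\mu_j^\star$, use $c_j(x)\ge-\delta$ and $c_j(x^\star)\le0$. For one with $\mu_j<\mu_j^\star$, use $c_j(x^\star)=0$ and $c_j(x)\le\delta$. Therefore
\begin{equation}\label{mono}
\sigma D^2\le\delta D+\delta\|\mu-\mu^\star\|_1.
\end{equation}

The multipliers are bounded, so $D\le C\sqrt\delta$. Every $j$ with $\mu_j\ne0$ then has $c_j(x^\star)\ge-\sigma$. Assumption \ref{a3} applies to $\mu-\mu^\star$ and gives
\[
\|\mu-\mu^\star\|_1\le C\Big\|\nabla f(x^\star)+\sum_j\mu_j\nabla c_j(x^\star)\Big\|\le C(\delta+D).
\]
Substitution into \eqref{mono} yields $D\le C\delta$. Finally, the optimal pair at time $s$ is a $C|t-s|$-KKT pair at time $t$, so $x^\star$ is Lipschitz.\hfill$\square$

\end{document}
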